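# Pivot-and-Station Multi-Agent Path Finding: One Pivot and T Steps Encode Ω(T²) Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pivot-and-Station Multi-Agent Path Finding (PS-MAPF), tasked agents must visit a pivot, and all agents must park at interchangeable stations. One pivot serves at most $T+1$ agents in $T$ steps. On a grid map with $n$ free cells and one pivot, makespan $T$ can therefore be tested in time $2^{O(T^2)}n^{O(1)}$ by enumerating their paths. We show that a 3SAT formula with $m$ clauses reduces to such an instance, with obstacles, in which $T=O(\sqrt m)$. Hence $T^2$ cannot be replaced by any smaller power of $T$ unless 3SAT is solvable in time $2^{O(m^{1-\varepsilon})}$ for some $\varepsilon>0$. We also prove NP-hardness for one pivot and one tasked agent on grids with obstacles, and for makespan one, with many pivots, on obstacle-free grids. On general graphs, the problem is W[1]-hard in $T$ already with one pivot and one tasked agent.

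## 1 Introduction and Related Work

In a dense storage system, few robots need a workstation at any one time. The others only have to make way and park. Di Nezza et al. (2026) model this as PS-MAPF. They characterize solvability and prove that minimizing the station-makespan is NP-hard with a single pivot. Their fast algorithm, Pivot-Prioritized Planning (PPP), routes the tasked agents to pivots and completes the plan by a maximum flow. Their optimal solver tests increasing horizons, starting from a lower bound based on pivot throughput.

Their reduction turns $m$ clauses into $m$ tasked agents and horizon $T=m+3$, on a graph of unbounded degree. This leaves room for efficient algorithms when there are few tasked agents, when the horizon is short, or when the map is a grid. It also leaves room for a $2^{O(T)}n^{O(1)}$ algorithm for one pivot. We determine how far their hardness result extends in these directions.

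Anonymous MAPF has a polynomial makespan algorithm (Yu and LaValle 2013). Its flowtime version is already NP-hard (Ma 2026), so we study makespan. Classical MAPF with $k$ agents is solvable in time $2^{O(kT)}n^{O(1)}$, is trivial for $T=1$, and is NP-hard for $T=2$ (Fioravantes et al. 2024). On grids it is NP-hard for a larger constant horizon (Eiben, Ganian, and Kanj 2023). With two teams of interchangeable agents, MAPF is NP-hard on grid maps and trees (Geft 2023, 2026), and on general graphs its makespan is hard to approximate below $3/2$ (Tan and Grastien 2025). These results do not concern agents that must all pass through one vertex within the horizon.

The closest technique is the two-commodity flow reduction of Even, Itai, and Shamir (1976), in which one path chooses a side in each of a series of *lobes*. We borrow the lobes. We also use a standard potential argument (see Ma 2026), and an ordering that prevents paths from trading destinations, similar in spirit to that of Slivkins (2010). The new difficulty is space. All tasked agents stay within distance $T$ of the pivot, and on a grid only $O(T)$ disjoint corridors can leave that region. To verify $\Omega(T^2)$ choices, these corridors must be shared in time by anonymous agents, who must not be able to exchange roles.

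Our contributions are as follows.

1. *A quadratic encoding on grid maps.* One pivot and $T=O(\sqrt m)$ encode $m$ clauses. One pivot and one tasked agent encode them with $T=O(m)$ (Sec. 3.1). Under Hypothesis 1 below, the powers of $T$ in the exponent of exhaustive search are optimal in both cases.
2. *Parameterized hardness on general graphs.* One pivot and $T=O(\sqrt m)$ encode $m$ binary constraints over an arbitrary domain (Sec. 3.2). Conversely, single-pivot instances reduce, with randomization, to counting the solutions of $O(T^2)$ such constraints (Sec. 4.2).
3. *Hardness of a single step* on obstacle-free grids with many pivots (Sec. 3.3). This completes the classification under constant bounds on pivots, tasked agents, and horizon (Sec. 4.1).

## 2 Problem Statement

**Definition 1.** A *PS-MAPF instance* $\mathcal I=(\mathcal G,\mathcal P,\mathcal S,\mathcal A^t,\mathcal A^u,\mathbf o)$ consists of a connected undirected graph, vertex sets of pivots and stations, sets of tasked and untasked agents, and distinct origins for the agents. In each step, every agent waits or crosses an edge. No two agents may share a vertex or swap along an edge. In a *solution*, every tasked agent visits a pivot and every agent ends on a station. The *station-makespan* is the time after which no agent moves.

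**Problem 1 (MSM).** Given $\mathcal I$ and $T\ge1$ in unary, is there a solution of station-makespan at most $T$?

Equivalently, we ask for a solution of length exactly $T$. We write $n$ for the number of vertices and $k=|\mathcal A^t|$. A *grid map* is a finite connected induced subgraph of the square grid.

An instance is *well-formed* if each tasked agent has a path to a pivot that avoids the other origins. Let $\delta_1\le\dots\le\delta_k$ be the distances from the tasked origins to $\mathcal P$. Put $l_i=\delta_i$ for $i\le|\mathcal P|$, and $l_i=\max(\delta_i,l_{i-|\mathcal P|}+1)$ otherwise. Di Nezza et al. (2026) show that well-formed instances are solvable, and that every solution has station-makespan at least $l_k+d(\mathcal P,\mathcal S)$.

**Definition 2.** The pair $(\mathcal I,T)$ is *critical* if $\mathcal I$ is well-formed and $T=l_k+d(\mathcal P,\mathcal S)$.

All our hard instances are critical. They are thus solvable, and the hard question is the first one that the optimal solver asks.

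We do not assume the Exponential Time Hypothesis (ETH), since a refutation has been announced (arXiv:2612.34699). We use a form of the weak ETH discussed by Brunner et al. (2026), which excludes only polynomial savings in the exponent.

**Hypothesis 1.** There is no $\varepsilon>0$ for which 3SAT with $m$ clauses is decidable in time $2^{O(m^{1-\varepsilon})}$.

Only Corollary 1 needs this hypothesis. The reductions are unconditional.

## 3 Complexity Analysis

A *potential* is an integer function $f$ on the vertices that changes by at most one along each edge. A step *ascends* if it increases $f$.

### 3.1 One Pivot on Grid Maps

We send $k$ tasked agents through $L$ lobes, one directly behind another. Each picks a side in each lobe, which gives $kL$ Boolean choices. We first arrange the formula to fit this array.

**Definition 3.** A *$(k,L)$-scheduled formula* is a CNF formula whose variables are pairs $(w,j)\in[1..k]\times[1..L]$, with $w$ called the *wave*, such that:

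- each clause has one to three distinct variables, all positive or all negated;
- each variable lies in at most two clauses of each sign;
- for each sign there is $s\in\{0,1\}$ such that $w+sj$ is constant on each clause of that sign. This constant is the clause's *rank*.

**Lemma 1.** From a 3SAT formula with $m$ clauses, one can compute in polynomial time an equisatisfiable scheduled formula with $k,L=O(\sqrt m)$, and another with $k=1$ and $L=O(m)$.

*Proof.* Replace repeated variables by copies tied together by a cycle of implications (Tovey 1984). After this constant-factor increase in $m$, every variable occurs at most three times, and at most once per clause.

The new variables are the literal occurrences. Each old clause gives a positive clause on its occurrences. Each complementary pair of occurrences gives a negative clause of size two. The new formula asks for a consistent set of occurrences meeting every old clause, so it is equisatisfiable. The first two conditions of Definition 3 hold. For $k=1$, give the occurrences distinct values of $j$ and take $s=0$ for both signs.

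For the other layout, let $g=\lceil\sqrt m\rceil$ and $k=7g$. An old variable shares a clause with at most six others. Color the old variables with seven colors so that those sharing a clause differ. Split each color class into $g$ waves of at most $3g$ variables, and give each occurrence the wave of its variable.

A wave has at most $9g$ occurrences, so an old clause shares a wave with fewer than $27g$ others. Greedily choose labels $\lambda(C)\in[1..27g]$ so that old clauses sharing a wave have different labels. Place the occurrence of wave $w$ in clause $C$ at
$$j=\lambda(C)+k-w\in[1..34g].$$
Two occurrences with the same $(w,j)$ lie in the same old clause and wave, so they coincide. Negative clauses have constant $w$, and positive clauses have constant $w+j$. ∎

Fix a $(k,L)$-scheduled formula with $M$ clauses, and put
$$h=200(k+L),\qquad T=2h+k+1.$$
We construct a grid map together with a potential $f$ (Figure 1). All cells not mentioned are obstacles.

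```
 ===+=====+=====+=====+===    aisle 2
    |     |     |     |
    +--   +--   +--   +--     bays of level 2
    |     |     |     |
 ===+=====+=====+=====+===    aisle 1
    |     |     |     |
    +--   +--   +--   +--     bays of level 1
    |in   |out  |in   |out    shafts
  +-+-----+-----+-----+-+     upper side, with two ports
--o                     o--   junctions
  +---------------------+     lower side
```
*Figure 1: One lobe, not to scale. The shafts, bays, and aisles are mirrored below it.*

**The road.** Lobe $j\in[1..L]$ is the boundary of the rectangle $[20j-18,\,20j]\times[-1,1]$. Its two cells with $y=0$ are *junctions*, and its rows $y=\pm1$ are its *sides*. The cells $(20j+1,0)$, $j<L$, join consecutive lobes. Set $f(2,0)=h+1$, and let $f$ grow by one per step along every left-to-right route. On lobe $j$ this gives
$$f(x,\pm1)=h+x+2j-2.$$
Extend the road along the axis, leftwards until $f=1-k$ and rightwards until $f=T-1$. Its last $k$ cells are stations. The first of these, with $f=T-k$, is the only pivot.

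For each $w\in[1..k]$, attach a pendant cell to the road cell with $f=1-w$, alternately above and below. It has $f=-w$ and is the origin of tasked agent $w$.

**Shafts, bays, and aisles.** We describe the upper half of the map. The lower half is its mirror image.

The upper side of lobe $j$ has two *ports*, the segments $20j-16\le x\le20j-12$ and $20j-8\le x\le20j-4$. A vertical *in-shaft* starts at the left end of each port, its *entry*. A vertical *out-shaft* starts at the right end, its *exit*.

For each *level* $i\in[1..2M]$, let $y_i=h-22L+1+2h(i-1)$. *Aisle* $i$ is the row $y=y_i+h$, $0\le x\le20L$. Every shaft extends to the last aisle. At each *gate* $(x,y_i)$ of a shaft, attach a *bay* made of the first $k$ cells of the sequence
$$(x+1,y_i),\ (x+2,y_i),\ (x+2,y_i+1),\ (x+2,y_i+2),\ \dots$$

So far, the first gate is at distance $h-22L$ from its port. Increase this distance to $f(\text{entry})$ on in-shafts and to $2h-f(\text{exit})$ on out-shafts. The required increase is an even number in $[0,44L]$. Replacing a shaft cell $(x,y)$ by $(x+1,y-1),(x+1,y),(x+1,y+1)$ adds two, and we do this at as many of the heights $4,8,\dots,88L$ as needed. Shafts are at least four columns apart, so no unintended adjacencies arise.

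Gates and bays are *low* at the odd levels of in-shafts and the even levels of out-shafts. The others are *high*. Set $f=0$ at low gates, $f=2h$ at high gates, and $f=h$ on aisles. Along shafts, interpolate by one unit per cell. The $a$-th cell of a bay has $f=-a$ if the bay is low, and $f=2h+a$ if it is high. Then $f$ is a potential. For each wave $w$, a low bay has one cell with $f=-w$, and a high bay has one with $f=T-w$. We call it the bay's *$w$-cell*.

**Untasked agents.** Negative clauses use the upper half, and positive clauses use the lower half. In each half, number the clauses $1,2,\dots$ in order of nonincreasing rank. Give each occurrence of a variable $(w,j)$ a port of lobe $j$ in that half. If the variable occurs twice there, the clause with the larger number gets the left port and the other gets the right port.

Clause number $c$, with $q$ variables, defines two *groups* of cells in its half:

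- Group $2c-1$ contains, for each variable $(w,j)$ of the clause, the $w$-cells at levels $1,\dots,2c-1$ of its port's in-shaft. It also contains the $q-1$ leftmost cells of aisle $2c-1$.
- Group $2c$ contains, for each such variable, the $w$-cells at levels $1,\dots,2c$ of its port's out-shaft. It also contains the leftmost cell of aisle $2c$.

Group cells in low bays are origins of untasked agents. All other group cells are stations. A given shaft and wave belong to at most one group.

Both groups have $qc$ agents. Group $2c-1$ has $qc-1$ stations, and group $2c$ has $qc+1$. Hence the instance has exactly as many stations as agents. It has polynomial size. It is critical, because the road contains no origin, $\delta_w=T-k+w$, and the pivot is a station.

**Proposition 1.** If the formula is satisfiable, there is a solution of length $T$.

*Proof.* Tasked agent $w$ ascends along the road for $T$ steps. It takes the upper side of lobe $j$ exactly when $(w,j)$ is a true variable.

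In each clause $c$, select one variable that satisfies it. Call the direction toward the road *inward*.

- For the selected variable, each in-shaft agent goes to the station of its wave one level inward. The level-1 agent instead crosses the port to level 1 of the out-shaft. Each out-shaft agent goes one level outward, except the outermost, which goes to aisle $2c$.
- For each other variable, each out-shaft agent goes one level inward. Each in-shaft agent goes one level outward, except the outermost, which goes to aisle $2c-1$.

All these moves ascend without waiting. An ascending agent of wave $w$ has potential $t-w$ at time $t$. Thus ascending agents never swap, and agents of different waves never meet. Paths of the same wave are vertex-disjoint, since a selected port is on the side that the tasked agent of that wave avoids.

It remains to park the agents sent to aisles. Each aisle receives as many agents as it has stations, at most two. They come from different shafts, because distinct variables of equal rank lie in different lobes. Each steps one cell left on arrival and waits until time $h+k+1$. Ascending agents occupy aisles only at shaft cells, and only up to time $h+k$. The waiting agents then walk left simultaneously and park by time $h+k+1+20L\le T$. ∎

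For the converse, fix a solution of length $T$. We need two lemmas.

**Lemma 2.** Tasked agent $w$ ascends along the road until it reaches the pivot. In particular, it occupies every junction $v$ at time $f(v)+w$. The tasked agents end on the road stations.

*Proof.* Agent $w$ first reaches the pivot no earlier than $T-k+w$. These $k$ arrival times are distinct and at most $T$. By downward induction on $w$, each equals its lower bound, so every step up to the pivot ascends.

An ascending walk can leave the road only through an out-shaft. It can then continue only toward the first bay, and never returns. So the agent stays on the road. After the pivot, fewer than $k$ steps remain, and every other station is more than $h-22L>k$ steps away. ∎

The next lemma limits how untasked agents can exchange roles.

**Lemma 3.** Suppose an agent of group $i$ ends on a station of group $i'$. Then both groups lie in the same half, and one of the following holds:

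1. $i'\le i$;
2. $(i,i')=(2c-1,2c)$ for some clause $c$, and for some variable $(w,j)$ of $c$ the agent occupies the entry $v$ of its port at time $f(v)+w$.

*Proof.* Call the road and the aisles *lines*. They cut the shafts into sections, each with one bay. Every gate is at distance at least $h-22L\ge0.89h$ from every line, and distinct lines are at least $1.89h$ apart. Since $T\le2.01h$, the agent meets at most one line. Its own section contains no station, so it meets exactly one, and that line borders its section.

Suppose it ends on aisle $i'$. Then it started in the same half, at level $i'$ or $i'+1$. Group $i$ has no cells beyond level $i$, so $i'\le i$.

Otherwise it travels from the $w$-cell of a low bay to the $w'$-cell of a high bay. Its potential rises by $T-(w'-w)$. Hence $w'\ge w$, at most $w'-w$ of its steps fail to ascend, and its position $v_t$ at time $t$ satisfies
$$w\le t-f(v_t)\le w'.\tag{1}$$
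Let its initial and final shafts have columns $x,x'$ and lobes $j,j'$. Within one half, a strictly larger rank means a smaller clause number, and therefore $i'<i$.

*The line is an aisle.* The agent stays in its half. It takes at least $|x-x'|$ steps along the aisle, and none of them ascends. Thus
$$w'-w\ge|x-x'|\ge2|j-j'|.$$
If $w'=w$, shaft and wave are unchanged, so $i'=i$. If $w'>w$, the rank increases by $w'-w+s(j'-j)\ge(w'-w)/2>0$.

*The line is the road.* The agent never occupies a junction: by (1) and Lemma 2, tasked agent $t-f(v_t)$ would be there at the same time. It therefore meets only one side of one lobe, passing from an in-shaft to an out-shaft of that side. If $w'>w$, the rank increases. If $w'=w$, every step ascends. The agent then either leaves through its own port, which is case 2, or passes from the left port to the right port. In the latter event both ports serve the variable $(w,j)$, and the right port has the smaller clause number. ∎

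**Proposition 2.** If there is a solution of length $T$, the formula is satisfiable.

*Proof.* Set $(w,j)$ to true exactly when tasked agent $w$ takes the upper side of lobe $j$. Consider clause $c$ in either half. Groups $1,\dots,2c-1$ of that half contain one more agent than stations, so one of their agents ends outside them. By Lemma 3, case 2 holds for clause $c$.

The agent thus occupies the entry $v$ for some variable $(w,j)$ of $c$ at time $f(v)+w$. By Lemma 2, tasked agent $w$ must use the opposite side of lobe $j$. That variable satisfies the clause. ∎

**Theorem 1.** 3SAT with $m$ clauses reduces in polynomial time to MSM on critical grid-map instances with one pivot and $T=O(\sqrt m)$. It also reduces to such instances with one pivot, one tasked agent, and $T=O(m)$.

*Proof.* Combine Lemma 1 with Propositions 1 and 2, noting that $T=O(k+L)$. ∎

**Corollary 1.** Assume Hypothesis 1, and let $0<\varepsilon<1$. On critical grid-map instances with one pivot:

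1. MSM has no $n^{O(T^{2-\varepsilon})}$-time algorithm, and hence no $2^{O(T^{2-\varepsilon})}n^{O(1)}$-time algorithm;
2. with one tasked agent, it has no $n^{O(T^{1-\varepsilon})}$-time algorithm;
3. it has no polynomial algorithm even when $T\le(\log n)^{1/2+\varepsilon}$.

*Proof.* In Theorem 1, $n=m^{O(1)}$. Either of the first two algorithms would decide 3SAT in time $2^{O(m^{1-\varepsilon/2}\log m)}$. For the third claim, prolong the road with empty non-station cells until $\log n\ge T^{2/(1+2\varepsilon)}$. The proofs above are unaffected, and $n=2^{O(m^{1/(1+2\varepsilon)})}$. ∎

The untasked agents are essential here. Without them, a single-pivot yes-instance has at most $T+1$ agents, and searching all configurations takes time $n^{O(T)}$.

### 3.2 General Graphs

With unbounded degree, each choice can range over a large domain. A *binary constraint satisfaction problem (CSP)* has ordered variables over $[1..d]$ and $m$ constraints $e=(x,y,R)$, where $x$ precedes $y$ and $R\subseteq[1..d]^2$. For deciding satisfiability, we may assume that each $R$ is nonempty and each variable occurs in a constraint.

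Fix positive integers $p,r,\ell$ with $pr\ell\ge m$. Repeat constraints until there are exactly $pr\ell$, and put $T=2r+3\ell$.

**Routes.** Create $p$ pivots, each with $r-1$ pendant leaves. The pivots and leaves are stations. Join consecutive pivots by paths of length $T$.

For each pivot and each $i\in[1..r]$, create a tasked agent with a private *route*. The route consists of a path of length $r$ from the origin, then $\ell$ constraint gadgets in series, then a *tail* of length $i$ to the pivot. Each constraint receives one gadget. The gadget of $e=(x,y,R)$ lies between junctions $u$ and $u'$. It has vertices $v_{e,x,a}$ adjacent to $u$ and vertices $v_{e,y,b}$ adjacent to $u'$, for $a,b\in[1..d]$. It has the edge $v_{e,x,a}v_{e,y,b}$ whenever $(a,b)\in R$.

Let $f$ grow along each route from $0$ at the origin to $r+3\ell$ at the last junction. It keeps that value on tails, pivots, leaves, and the paths between pivots.

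**Lanes.** Let variable $x$ occur in $e_1,\dots,e_q$. Create untasked origins $o_x$ and $o_{x,a,i}$ with $f=0$, and stations $z_x$ and $z_{x,a,i}$ with $f=T$, for $a\in[1..d]$ and $i\in[1..q]$. For every $a$, add the following ascending paths of length $T$:

- *direct lanes* from $o_{x,a,i}$ through $v_{e_i,x,a}$ to $z_{x,a,i}$;
- *shifted lanes* from $o_x$ to $z_{x,a,1}$, from $o_{x,a,i}$ to $z_{x,a,i+1}$ for $i<q$, and from $o_{x,a,q}$ to $z_x$.

All other inner vertices of lanes are new. There are as many stations as agents.

**Proposition 3.** The CSP is satisfiable if and only if there is a solution of length $T$. The instance is critical.

*Proof.* Let $\alpha$ satisfy the CSP. For each $x$, use the shifted lanes of $\alpha(x)$ and the direct lanes of the other values. This leaves all vertices $v_{e,x,\alpha(x)}$ free, and the tasked agents pass through them. The $i$-th agent of each pivot arrives at time $r+3\ell+i$, and steps to a leaf if $i<r$.

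Conversely, fix a solution of length $T$. To change routes before reaching a pivot, a tasked agent must pass an end of a lane. Reaching an end with $f=T$ takes all $T$ steps. Reaching an end with $f=0$ takes at least $2r+2$ steps, leaving too few to reach a pivot. So the $i$-th agent arrives through its own tail, no earlier than $r+3\ell+i$. Since the relations are nonempty, this is its distance to $\mathcal P$, and the instance is critical.

Arrival times at a pivot are distinct, so these bounds are attained. Each tasked agent therefore ascends along its route to its last junction. It occupies each of its junctions $u$ at time $f(u)$, and crosses an edge of $R$ in each gadget.

Steps along tails do not ascend, so the stations with $f=T$ go to the untasked agents. These must ascend at every step, and hence avoid all junctions. An untasked agent can leave its lane only along an edge from $v_{e,x,a}$ to $v_{e,y,b}$, ending at a station of the later variable $y$. Every variable has equally many origins and stations, so this never happens.

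The agent at $o_x$ goes to some $z_{x,a,1}$. Set $\alpha(x)=a$. For $a'\ne a$, induction on $i$ shows that $z_{x,a',i}$ is filled through its direct lane. Thus every $v_{e,x,a'}$ is occupied exactly when a tasked agent would need it. The edge crossed in the gadget of $(x,y,R)$ is therefore $(\alpha(x),\alpha(y))$, and $\alpha$ satisfies the CSP. ∎

**Theorem 2.** Binary CSP with $m$ constraints reduces in polynomial time to critical MSM instances of each of these forms:

1. one pivot and $T=5\lceil\sqrt m\rceil$;
2. one pivot, one tasked agent, and $T=3m+2$;
3. $m$ pivots, $m$ tasked agents, and $T=5$.

In particular, MSM is W[1]-hard in $T$ with one pivot and one tasked agent, and W[1]-hard in $|\mathcal P|+k$ for $T=5$.

*Proof.* Apply Proposition 3 with $(p,r,\ell)$ equal to $(1,\lceil\sqrt m\rceil,\lceil\sqrt m\rceil)$, $(1,1,m)$, and $(m,1,1)$. Finding a clique of size $q$ is W[1]-hard (Downey and Fellows 1995), and is a binary CSP with $\binom q2$ constraints. ∎

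### 3.3 One Step on Obstacle-Free Grids

Planar 3SAT is NP-complete when clauses have two or three literals and each variable occurs twice with one sign and once with the other (Dahlhaus et al. 1994). Its incidence graph has maximum degree three, so an orthogonal planar grid drawing can be computed in polynomial time (Valiant 1981).

Scale the drawing by five. Its cells then induce a subdivision $H$ of the incidence graph, whose subdivided edges we call *wires*. Let $\mathcal G$ be a full rectangular grid containing $H$ with a margin.

For each variable, let $\xi$ be the literal that occurs twice and let $b$ be the variable's vertex. Let $u,b',a'$ be the first three cells after $b$ on the wire of $\neg\xi$. Let $a$ be the first cell after $b$ on one wire of $\xi$. Thus $a,b,u,b',a'$ is a path.

The stations are all cells of $H$ except the clause vertices. The origins are all cells of $H$ except the cells $a$ and $a'$. The agents at the cells $u$ are tasked, and the cells $b,b'$ are pivots. We also make one neighbor of each $u$ outside $H$ a pivot. The instance is then critical for $T=1$. These extra pivots are not stations, so no one-step solution uses them.

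**Proposition 4.** The formula is satisfiable if and only if there is a solution of length one.

*Proof.* Take a satisfying assignment. If $\xi$ is true, shift the agents at $b,u,b'$ toward $a'$, leaving $a$ and $b$ available. Otherwise shift them toward $a$, leaving $a'$ available. For each clause, choose the wire of a true literal. Shift the clause's agent and the agents ahead of it on that wire by one cell, ending in the available cell. This is a solution.

Conversely, in a one-step solution every agent ends in $H$ and off the clause vertices. If an agent enters an occupied cell of degree two in $H$, the occupant can neither stay nor swap, so it moves on in the same direction. Each clause agent thus starts a push that reaches $a$, $b$, or $a'$ of one of its variables.

Set $\xi$ to true exactly when the agent at $u$ moves to $b'$. In that case the occupant of $b'$ moves to $a'$, so no push reaches $a'$.

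Otherwise the agent at $u$ moves to $b$. The occupant of $b$ cannot move to $u$. Nor can it enter the second wire of $\xi$, since that would push an agent onto a clause vertex. It moves to $a$, so no push reaches $a$ or $b$. Every clause therefore pushes along the wire of a true literal. ∎

**Theorem 3.** MSM with $T=1$ is NP-complete on critical instances on obstacle-free grids. On these grids it is NP-hard to approximate the station-makespan within any factor below two.

*Proof.* Both claims follow from Proposition 4, since a no-instance has optimum at least two. ∎

## 4 Algorithms

We now give the upper bounds that limit further improvement of Sec. 3. Both use the usual time-expanded network $N$. It has nodes $(v,t)$ for $t\in[0..T]$. For $t\in[1..T]$ and each edge or singleton vertex set $e$, it has a node $(e,t)$ and arcs $(v,t-1)\to(e,t)\to(v,t)$ for all $v\in e$. Conflict-free motions give node-disjoint paths in $N$, and conversely.

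### 4.1 Exhaustive Search

The following algorithm is PPP with its first phase replaced by enumeration. The flow step is due to Yu and LaValle (2013). Jin et al. (2026) use the same decomposition for MAPF with unassigned agents.

**Proposition 5.** A yes-instance has $k\le|\mathcal P|(T+1)$. On graphs of maximum degree $\Delta$, MSM is decidable in time $(\Delta+1)^{kT}(nT)^{O(1)}$.

*Proof.* Each pivot holds at most one agent at each of $T+1$ times. Enumerate all paths of length $T$ for the tasked agents. Keep the conflict-free choices in which each path visits a pivot and ends on a station. For each choice, delete its nodes from $N$ and test by maximum flow whether the untasked origins can be linked to the remaining stations. ∎

On grid maps with one pivot, this takes time $5^{T(T+1)}(nT)^{O(1)}$, which is polynomial for $T=O(\sqrt{\log n})$. With one tasked agent it takes time $5^T(nT)^{O(1)}$. None of the powers $2$, $1$, and $1/2$ in Corollary 1 can therefore be improved.

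**Corollary 2.** Impose positive constant upper bounds on any subset of $|\mathcal P|$, $k$, and $T$. If $T$ and at least one of the other two are bounded, MSM is in P. Otherwise it is NP-hard, even on critical grid-map instances.

*Proof.* Combine Proposition 5 with Theorems 1 and 3. ∎

### 4.2 Reduction to Counting

On general graphs, Theorem 2 has a converse for counting. We express the flow test as a small principal minor, a device familiar from algorithms for linear delta-matroids (Eiben, Koana, and Wahlström 2025).

**Theorem 4.** Let $k\ge1$ and $\mu=k(2T+1)$. MSM can be decided with one-sided error at most $1/3$, in time $\mu!\,(nT)^{O(1)}$, given the solution counts of $\mu!$ binary CSPs. Each has at most $3\mu$ constraints and domain size $(nT)^{O(1)}$.

*Proof.* Call the nodes $(\mathbf o(a),0)$ with $a\in\mathcal A^u$ *sources*. Add an arc from every node $(z,T)$, $z\in\mathcal S$, to every source. Let $B$ be the adjacency matrix of the resulting digraph, with a distinct indeterminate for each arc and a diagonal entry $1$ at each non-source.

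For a set $X$ of non-sources, let $B_{-X}$ be $B$ without the rows and columns in $X$. The nonzero terms of $\det B_{-X}$ correspond to families of disjoint cycles that cover the sources and avoid $X$. Different families give different monomials. Since $N$ is acyclic, this determinant is nonzero, over any field, exactly when the untasked agents can reach stations while avoiding $X$.

Let $C$ be the adjugate of $B$. Jacobi's identity gives
$$\det C[X,X]=(\det B)^{|X|-1}\det B_{-X}.$$
A routing that avoids $X$ also shows $\det B\ne0$. So the same condition is equivalent to $\det C[X,X]\ne0$.

A *plan* $x=(x_1,\dots,x_\mu)$ lists, for each tasked agent, the $2T+1$ nodes of a path in $N$ from its origin, through a pivot, to a station. With new indeterminates $y_{i,v}$, put
$$Z=\sum_{\text{plans }x}\Big(\prod_i y_{i,x_i}\Big)\det\big(C[x_i,x_j]\big)_{i,j}
=\sum_{\sigma\in S_\mu}\operatorname{sgn}(\sigma)\sum_{\text{plans }x}\prod_i y_{i,x_i}C[x_i,x_{\sigma(i)}].$$
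A plan that repeats a node contributes zero, and distinct plans have distinct monomials in $y$. Thus $Z\ne0$ exactly on yes-instances.

The degree of $Z$ has a bound $D=(nT)^{O(1)}$. Choose a prime $Q$ between $3D$ and $6D$, and substitute independent uniform values modulo $Q$. A nonzero $Z$ remains nonzero with probability at least $2/3$ (Schwartz 1980).

It remains to express each inner sum as a solution count. Extend each $x_i$ by a bit recording whether its agent has met a pivot. Fewer than $\mu$ constraints on consecutive variables then define the plans. Represent the $i$-th factor by an integer $\omega_i(x_i,x_{\sigma(i)})\in[0..Q-1]$. Add a variable ranging over triples $(a,b,c)$ with $1\le c\le\omega_i(a,b)$, with the two constraints $a=x_i$ and $b=x_{\sigma(i)}$. The number of solutions equals the inner sum modulo $Q$. ∎

Consider the exponent of $n$ needed for one pivot and a fixed horizon $T$, allowing randomization. Up to constant factors, it is at least the exponent for deciding binary CSPs with $\Theta(T^2)$ constraints (Theorem 2). It is at most the exponent for counting the solutions of binary CSPs with $\Theta(T^2)$ constraints (Theorem 4).

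## 5 Conclusion and Future Work

A single pivot serves only $O(T)$ agents, yet their interaction with the untasked agents can verify $\Omega(T^2)$ clauses on a grid map. Under Hypothesis 1, no exact algorithm lowers the power of $T$ in the exponent of exhaustive search. Hardness also persists with one tasked agent and one pivot, and with a single step when pivots are plentiful.

Theorem 1 concerns exact optimization, and its maps contain obstacles. We leave open whether the quadratic bound holds on obstacle-free grids, and whether it survives when a solver may exceed the optimum by a few steps.
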